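# A pump-photon sum rule sets the exact price of squeezed-light reservoir computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reservoir that writes data into the phase of a parametric pump turns them into entangled light with nonlinear memory. Whether this lowers the cost of measurement has been open. We answer with an identity. Take any network of squeezers and passive optics, driven by one symbol at a time, and any ideal Gaussian readout. The mask-averaged relative entropy between the records of two inputs $x,x'$ is then exactly $\sum_tW_t[1-\cos(x_t-x'_t)]$, where $W_t$ is the mean number of photons that symbol $t$ creates. Heterodyning the consumed pump photons, with no reservoir, gives the same number. For reservoirs started in vacuum, arbitrary quantum measurements raise the Fisher information by at most the factor $2(1+\nu)$, where $\nu$ is the peak mode occupation. Only reservoirs without nonlinear memory attain this factor. The exact asymptotic photon price of every smooth functional follows, with a two-sided bound at every finite budget. An unmodulated second pump or a photon blockade breaks the law, and beats the price by a factor that grows without bound in feature order.

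## I. Introduction

A reservoir computer lets a fixed physical system transform a time series and learns only how to read the result [1,2]. Gaussian optics is expressive enough for this purpose [3], and a reservoir that carries its input in the phase of a parametric pump has been built [4]. In practice such machines are limited by sampling noise [5]. The question that decides their usefulness is therefore: *does a function become cheaper to measure when the optics computes it before detection?*

Soh [6] recently organized pump-phase reservoirs by a conserved charge. That work bounds the shot cost of a Fourier feature of weight $k$, at accuracy $\epsilon$, by $e^{O(k)}\epsilon^{-3}$ for one estimator at weak squeezing. It argues for placing nonlinearity in the dynamics. It gives no lower bound on cost, and it leaves open whether the entanglement of the register improves performance at finite budget and whether non-Gaussian dynamics would do better.

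Existing limits do not decide these questions. The capacity bottleneck of Nokkala, Centrone and Arzani [7] assumes an input-independent update matrix, and here the input sits inside that matrix. Results on Gaussian sensor networks [8–11] concern phase shifts or displacements applied to a prepared probe, and here the unknown phases generate the light. The general no-go theorems of metrology [12,13] need noise. For a single squeezed vacuum, optimal phase estimation was solved by Monras [14].

We show that the question has an exact answer for the whole class, even without loss. *Averaged over the input mask, an ideal Gaussian readout yields one unit of Fisher information per photon created.* The network, its gain, its entanglement and its memory all cancel from this statement, and they also cancel from the relative entropy between any two inputs. We then find the sharp ceiling for arbitrary measurements, determine which machines reach it, and price every smooth functional.

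In brief, the logarithm of the likelihood pairs two matrices. One is the covariance, whose pump charge is confined by the selection rule of Ref. [6]. The other is the pair amplitude of the state, which is holomorphic in the relative pump phases. The two share no nonlinear Fourier component, so every nonlinear kernel drops out on average.

Averaging a holomorphic quantity over a rotation is an old device. It underlies the Herman–Avila–Bochi formula for products of $SL(2,\mathbb R)$ matrices [15]. Grzywa, Dolata and Bartkiewicz [16] used it to show that homodyne detection at a uniformly random phase has the Fisher information of heterodyne detection at a pure Gaussian state. This anticipates the independence of our rule from the choice of detector. The independence from the network, the value $W_t$, and the identity at finite separation are, to our knowledge, new. A different sum rule, for the frequency-integrated sensitivity of linear sensors, appears in Refs. [17,18].

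## II. Results

### A. The machine

*Dynamics.* Let $a=(a_1,\dots,a_M)^\top$ be the annihilation operators, $a^\#$ the column of creation operators, $\hat N$ the total photon number and $R(\theta)=e^{i\theta\hat N/2}$. A *step* is any Gaussian unitary $U$ with $U^\dagger aU=Aa+Ba^\#$. Advancing the pump phase by $\theta$ replaces $B$ by $e^{i\theta}B$, that is,

$$U(\theta)=R(\theta)\,U\,R(-\theta).\tag{1}$$

This is the gauge law of Ref. [6]. A *machine* applies $L$ steps to a pure Gaussian seed $\psi_0$:

$$\psi_\theta=U_L(\theta_L)\cdots U_1(\theta_1)R(\theta_0)\psi_0,\qquad \theta_t=\varphi_t+x_t .\tag{2}$$

Here $x=(x_1,\dots,x_L)\in\mathbb T^L$ is the encoded input, written $\beta s_t$ in Ref. [6], and $x_0=0$. A *vacuum machine* has $\psi_0=|0\rangle$.

A step may contain any number of squeezers, delays and interferometers, so a symbol may be held over many time bins. Loss is a beam splitter onto a fresh mode, counted among the $M$. We assume neither stability nor weak squeezing.

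*Mask.* The phases $\varphi_0,\dots,\varphi_L$ are independent and uniform over a period of $R$. They are known to whoever processes the record. The steps $U_t$ do not depend on them.

*Cost.* Let $W_t$ be the increase of $\langle\hat N\rangle$ during step $t$, averaged over the mask. Symbol $t$ thus consumes $W_t/2$ pump photons. We take $W_t>0$, since $W_t=0$ only for a passive step, which ignores its symbol. The *peak occupation* $\nu$ is the largest mean photon number of any mode of $\psi_\theta$, maximized over mode bases and over $\theta$.

*Readout.* An *ideal Gaussian readout* adjoins vacuum modes, applies a fixed Gaussian unitary, and then homodynes or heterodynes every mode. A *Gaussian readout* is an ideal one followed by input-independent random processing, which covers unobserved ports and detector noise. We write $p_\theta$ for the law of the record, $F$ for its Fisher matrix in $x$, and $F_Q$ for the quantum Fisher matrix of $\psi_\theta$.

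*The comparator.* The *pump receiver* has no reservoir. It heterodynes a coherent pulse of $P_t$ pump photons for each symbol and obtains

$$y_t=\sqrt{P_t}\,e^{ix_t}+\zeta_t,\tag{3}$$

with independent standard complex normal $\zeta_t$. Its relative entropy between two inputs is $\sum_t2P_t[1-\cos(x_t-x_t')]$.

### B. Exact pricing: the sum rule

#### 1. The one-step lemma

A pure Gaussian state has the form $\psi\propto\exp(\tfrac12a^{\#\top}Za^\#+b^\top a^\#)|0\rangle$, with $Z=Z^\top$ and $\|Z\|<1$. For a second state $\psi'$, let

$$\mu'=\langle a\rangle,\qquad m'=\langle aa^\top\rangle,\qquad h'=\langle a^\#a^\top\rangle$$

be its uncentered moments. Define the pairings

$$C(\psi,\psi')=\operatorname{tr}(\bar Zm'),\qquad K(\psi,\psi')=b^\dagger\mu' .$$

**Lemma 1 (One-step law).** *Let $U$ be a step, let $\psi,\psi'$ be pure Gaussian states, and let $\theta$ be uniform. For every $\chi$,*

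$$\begin{aligned}\mathbb E_\theta\,C\big(U(\theta)\psi,\,U(\theta+\chi)\psi'\big)&=C(\psi,\psi')+e^{i\chi}w(\psi'),\\ \mathbb E_\theta\,K\big(U(\theta)\psi,\,U(\theta+\chi)\psi'\big)&=K(\psi,\psi').\end{aligned}\tag{4}$$

*Here $w(\psi')=\operatorname{tr}[B(1+2h')B^\dagger]$ is the number of photons that $U(\theta)$ adds to $\psi'$, averaged over $\theta$.*

The Supplementary Information (SI) contains all proofs.

#### 2. Main theorem

For the last clause, run the machine $J\ge1$ times on the same input. The shots may share one random mask or use fresh ones. Put $N_t=JW_t$ and $\mathcal N=\sum_tN_t$. An estimator is *any* function of the masks and the records, and its mean squared error (MSE) is averaged over input, masks and outcomes. We treat two settings:

- $\kappa=1$: any machine, with a Gaussian readout on each shot;
- $\kappa=2(1+\nu)$: any vacuum machine of peak occupation at most $\nu$, with any joint measurement on all shots, which may depend on the masks.

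The characters are $E_n(x)=e^{in\cdot x}$ for $n\in\mathbb Z^L$, and $f_n$ denotes the Fourier coefficients of $f$.

**Theorem 1 (Pump-photon sum rule).**

**(I)** *(Identity.) For every machine, every ideal Gaussian readout and all inputs $x,x'$,*

$$\mathbb E_\varphi\,D\big(p_{\varphi+x'}\,\|\,p_{\varphi+x}\big)=\sum_{t=1}^LW_t\,[1-\cos(x_t-x'_t)],\tag{5}$$

*and $\mathbb E_\varphi F=\operatorname{diag}(W_1,\dots,W_L)$. For any other Gaussian readout, both hold as upper bounds.*

**(II)** *(Quantum ceiling and rigidity.) For every vacuum machine,*

$$\mathbb E_\varphi F_Q\preceq2(1+\nu)\operatorname{diag}(W_1,\dots,W_L).\tag{6}$$

*Equality holds if and only if one fixed interferometer turns every $\psi_\theta$ into a product of vacua and squeezed vacua, where each squeezed factor has occupation $\nu$ and carries a single pump phase $\theta_t$.*

**(III)** *(Price of a functional.) In either setting:*

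*(a) Let $x$ be uniform on $\mathbb T^L$ and let $f$ be bounded. Every estimator of $f(x)$ has*

$$\mathrm{MSE}\ \ge\ \mathcal E(f):=\sum_n|f_n|^2\frac{\ell_n}{1+\ell_n},\qquad \ell_n=\sum_t\frac{n_t^2}{\kappa N_t}.\tag{7}$$

*The pump receiver with $P_t=\kappa N_t/2$ attains $\mathrm{MSE}\le3\,\mathcal E(f)$.*

*(b) Let $f\in C^1(\mathbb T^L)$. Let $x$ lie in an open set, on which it has a continuous positive density $\pi$. Let $\mathcal N(\epsilon)$ be the infimum of $\mathcal N$ over all machines, shot numbers, measurements and estimators with $\mathrm{MSE}\le\epsilon^2$. Then*

$$\lim_{\epsilon\to0}\epsilon^2\,\mathcal N(\epsilon)=\frac1\kappa\Big(\sum_t\|\partial_tf\|_{L^2(\pi)}\Big)^2 .\tag{8}$$

*Unentangled squeezed pulses with no memory achieve this limit.*

By (I), each pair of inputs is exactly as far apart in an ideally read reservoir, on average, as in the laser light it consumed. By (II), adaptive or non-Gaussian detection can do better by a sharp factor, and any nonlinear kernel in the covariance makes the reservoir fall short of that factor. By (IIIa) with $\kappa=1$, no reservoir with Gaussian readout reduces the error below one third of what that laser light gives. This holds for every target and every budget, including a single shot.

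#### 3. Characters, frozen masks and classical light

**Corollary 1 (Price of a character).** *For uniform inputs, every estimator of a character of weight $k=\|n\|_1$ has*

$$\mathrm{MSE}\ge\frac{k^2}{k^2+\kappa\mathcal N},\qquad\text{and}\qquad\mathcal N(\epsilon)\sim\frac{k^2}{\kappa\epsilon^2}.\tag{9}$$

*For vacuum machines the inequality holds at every frozen mask.*

The true cost of feature order is thus quadratic, and it is the same whether the optics or the computer forms the product.

The next two statements involve no mask average. They concern *tapped networks*. These are vacuum machines built from single-mode squeezers of strength $r>0$, joined by arbitrary lossless passive optics. Each squeezer is preceded by a tap of transmission $\eta_1$ and followed by one of transmission $\eta_2$. Tapped light never returns, and $\eta=\eta_1\eta_2<1$. The register of Ref. [6] has this form once its uniform loop loss is absorbed into $\eta_1$. Its stability guard reads $G:=e^r\sqrt\eta<1$.

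**Proposition 1 (Frozen masks).** *Consider a tapped network with $G<1$ in which symbol $t$ drives $d_t$ squeezers. For every mask and every input,*

$$F_Q\preceq\frac{2e^{2r}}{(1-G)^4}\operatorname{diag}\big(d_t\sinh^2r\big).\tag{10}$$

*The lower bound (7) holds at each mask, with these diagonal entries in place of $\kappa W_t$.*

The entry $d_t\sinh^2r$ is the heterodyne information that the same pump pulses give with no loop. The prefactor is not sharp, but it does not depend on register size, sequence length or feature order.

The *classical-light twin* of Ref. [6] adds noise of variance $1-e^{-2r}$, in vacuum units, along the squeezed axis directly after each squeezer. Let $\sigma$ and $\sigma_{\rm cl}$ be the covariances of the circulating modes of machine and twin, taken between complete tap–squeezer–tap stages.

**Proposition 2 (The twin is a rescaled machine).** *Put*

$$\lambda=\frac{e^{2r}-\eta}{(1+e^{2r})(1-\eta)},\qquad \gamma=(1-\lambda)(1-\eta_2)+\frac{\eta_2e^{2r}}{1+e^{2r}} .$$

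*In every tapped network that forgets its initial state, the stationary covariances satisfy*

$$\sigma_{\rm cl}=\lambda\sigma+\gamma\mathbb 1\tag{11}$$

*for every mask and input. Hence $\langle a_ia_j\rangle_{\rm cl}=\lambda\langle a_ia_j\rangle$. Moreover $\lambda>\tfrac12$, and $\lambda<1$ exactly when $G<1$.*

In the shot-noise model of Ref. [6], the features $\langle a_i^2\rangle$ are read with additive noise of fixed variance per shot. The twin therefore reproduces the machine with $\lambda^{-2}$ times the shots, on every task. This factor is below $4$ and does not depend on the network that entangles the register. It passes through $1$ at $G=1$, which is consistent with the reversal along the feedback axis reported in that work.

Its numbers also test Eq. (11). For its simulated values $r=0.3$, $\eta_1=0.40\times0.89^{1/60}$ and $\eta_2=0.95$, we get $\lambda=0.8236$ and $\gamma=0.6222$. The reported occupation of the machine, $\bar n=0.156$, then gives $\lambda\bar n+(\lambda+\gamma-1)/2=0.351$ for the twin. The reported value is $0.351$.

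### C. Why the law has this form

Describe a pattern $n$ by its running charge $q_t=n_1+\dots+n_t$, and consider a vacuum machine. The moments $m$ contain only patterns whose running charge stays in $\{-1,0,1\}$ [6]. The matrix $Z$ contains only patterns whose running charge, once it leaves zero, stays positive. This is because each step acts on the previous $Z$ through a power series. The only walks of both kinds jump once from $0$ to $1$, and they are the linear terms $e^{i\theta_t}$.

The smallest case can be checked by hand. Homodyning one squeezed vacuum gives a normal variable of variance $V(\theta)=\cosh2r+\sinh2r\cos\theta$. Since $\mathbb E\,V^{-1}=1$, the averaged relative entropy is

$$\tfrac12\Big[\mathbb E\,\frac{V(\theta+\chi)}{V(\theta)}-1\Big]=\sinh^2r\,(1-\cos\chi).$$

### D. What escapes the law

The theorem uses two properties of a step: it obeys Eq. (1), and it is Gaussian. Neither can be dropped.

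**Proposition 3 (Two ways out).**

*(i) Allow a step to contain squeezers driven by an unmodulated pump. Then every character of weight $k$ is the mean of one heterodyne outcome, of variance $1$, from a three-mode Gaussian circuit. The circuit has $O(k)$ elements and $O(1)$ mean photon number at all times. The price is $O(k/\epsilon^2)$, even if reabsorbed photons are counted.*

*(ii) Keep Eq. (1) but allow non-Gaussian steps. Then for every $L$, a single mode holding at most two photons gives an unbiased heterodyne estimate, of variance $13$, of a character of weight $2L-1$. One photon is created per shot on average, so the price is at most $\lceil13/\epsilon^2\rceil$.*

The steps in (ii) are the pulses of a parametric drive under ideal two-photon blockade. The sequence is a spin echo [19]. Related uses of coherent memory to read correlations appear in Refs. [20,21]. The separation from *every* Gaussian pump-phase machine comes from Eq. (9).

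## III. Discussion

*What is settled.* At equal pump consumption, and on average over masks, neither entanglement nor nonlinear memory lowers the asymptotic price of any smooth functional. Squeezing does lower it, by exactly $2(1+\nu)$, but only through a detector that is adaptive or non-Gaussian. Non-Gaussian dynamics can lower it by an unbounded factor. So can a second pump, which requires no new kind of component.

*Scope of the claims.* We price measurement and treat digital processing as free. A reservoir may still save computation, or beat a baseline when both are restricted to a linear readout. The benchmarks of Ref. [6] are comparisons of that kind. They also use a periodic frozen mask, to which Propositions 1 and 2 apply and the averaged identity does not.

The second-harmonic transducer of that work is one of the measurements in clause (II) when it acts on tapped light. Inside the loop it is treated only by Proposition 2, with back-action neglected. We do not treat several symbols pumping one crystal at once, a symbol reused after a later one, or measurement feedback within a shot.

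Clause (III) compares mean squared errors. It does not compare exponentially small correlations, on which some sensing separations rest [20–22].

*A test.* The inequality in Eq. (9) involves only an error and a photon count when $\kappa=1$. A device that violates it under Gaussian readout cannot be described by Eq. (2). The natural next problem is to find how the violation grows with the strength of a weak nonlinearity.

## IV. Methods

We use the following standard facts about Gaussian optics [23] and estimation.

*Bogoliubov relations.* The blocks of a step satisfy

$$AA^\dagger-BB^\dagger=\mathbb 1,\qquad A^\dagger A-B^\top\bar B=\mathbb 1,\qquad A^\dagger B=B^\top\bar A.$$

It follows that $A$ is invertible and

$$\|A^{-1}B\|<1,\qquad A-B\bar A^{-1}\bar B=(A^\dagger)^{-1},\qquad \bar BA^{-1}=(A^\top)^{-1}B^\dagger.\tag{12}$$

*Pure Gaussian states.* The parameters $(Z,b)$ are determined by $(a-Za^\#-b)\psi=0$. The heterodyne density is

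$$Q_\psi(\alpha)=\pi^{-M}\exp\!\big[-|\alpha|^2+\operatorname{Re}(\alpha^\top\bar Z\alpha+2b^\dagger\alpha)-\Lambda(\psi)\big],\tag{13}$$

where $e^\Lambda$ is the squared norm of $\exp(\tfrac12a^{\#\top}Za^\#+b^\top a^\#)|0\rangle$. Under this density, $\mathbb E\alpha=\langle a\rangle$ and $\mathbb E\alpha\alpha^\top=\langle aa^\top\rangle$.

By the Takagi factorization, an interferometer brings $Z$ to $\operatorname{diag}(\tau_i)$ with $0\le\tau_i<1$. If $b=0$, the state is then a product of squeezed vacua, with $\langle a_i^\dagger a_i\rangle=\tau_i^2/(1-\tau_i^2)$ and $\langle a_i^2\rangle=\tau_i/(1-\tau_i^2)$.

*Information.* The Fisher matrix is the Hessian of the relative entropy at zero separation. Neither quantity increases under input-independent processing. A bounded real estimator with mean $g(x)$ obeys the Cramér–Rao inequality

$$(v\cdot\nabla g)^2\le\operatorname{Var}\cdot\,v^\top Fv\qquad\text{for all }v.\tag{14}$$

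For an arbitrary measurement the same holds with $F_Q$ in place of $F$ [24]. For pure states, $v^\top F_Qv=4(\|\partial_v\psi\|^2-|\langle\psi|\partial_v\psi\rangle|^2)$. Both matrices add over independent shots.

---

## Supplementary Information

### S1. Reader's guide

Lemma 1 is a comparison of two power series (S2). Iterating it gives clause (I) (S3). Clause (II) follows from (I) and a pointwise comparison of two quadratic forms (S4). The lower bounds in (III) use only the Fisher bounds in (I) and (II) (S5). The three propositions have separate proofs (S6–S8).

### S2. Proof of the one-step law

*Why it holds.* The new $Z$ contains only nonnegative powers of the relative phase, and the new $m$ contains only three powers. Two terms survive the average. One is the old pairing and the other is the photon gain.

*Step 1: action of a step.* The parameters of $U\psi$ satisfy $(a-\tilde Za^\#-\tilde b)U\psi=0$. Conjugating by $U$ and substituting $a\psi=(Za^\#+b)\psi$ gives

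$$\Big\{\big[(A-\tilde Z\bar B)Z+B-\tilde Z\bar A\big]a^\#+(A-\tilde Z\bar B)b-\tilde b\Big\}\psi=0 .$$

Therefore

$$\tilde Z=(AZ+B)(\bar A+\bar BZ)^{-1},\qquad\tilde b=(A-\tilde Z\bar B)b.\tag{S1}$$

*Step 2: the case $\chi=0$.* Put $z=e^{-i\theta/2}$. The rotation $R(-\theta)$ sends $(Z,b)$ to $(z^2Z,zb)$ and $(\mu',m',h')$ to $(z\mu',z^2m',h')$. A common rotation of both states leaves $C$ and $K$ unchanged, so we may omit the final $R(\theta)$ in Eq. (1).

By Eqs. (12) and (S1), the parameters of $UR(-\theta)\psi$ are power series in $z$ that converge absolutely for $|z|\le1$:

$$\begin{aligned}\tilde Z&=B\bar A^{-1}+z^2(A^\dagger)^{-1}Z\bar A^{-1}+(\text{powers }z^4\text{ and higher}),\\ \tilde b&=z(A^\dagger)^{-1}b+(\text{powers }z^3\text{ and higher}).\end{aligned}$$

The moments of $UR(-\theta)\psi'$ are

$$\begin{aligned}\tilde\mu&=zA\mu'+z^{-1}B\bar\mu',\\ \tilde m&=z^2Am'A^\top+m_0+z^{-2}B\bar m'B^\top,\end{aligned}$$

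where $m_0=A(1+h'^\top)B^\top+Bh'A^\top$.

Both pairings are antilinear in $(\tilde Z,\tilde b)$, so the average over the unit circle pairs equal powers of $z$. This gives $\mathbb EK=b^\dagger A^{-1}A\mu'=b^\dagger\mu'$ and

$$\mathbb EC=\operatorname{tr}\big[(A^\top)^{-1}\bar ZA^{-1}Am'A^\top\big]+\operatorname{tr}\big[\bar BA^{-1}m_0\big].$$

The first trace is $\operatorname{tr}(\bar Zm')$. By the last relation in Eq. (12), the second is

$$\operatorname{tr}[\bar B(1+h'^\top)B^\top]+\operatorname{tr}[B^\dagger Bh']=w(\psi').$$

The averaged photon number after the step is $\operatorname{tr}[\bar Ah'A^\top]+\operatorname{tr}[\bar B(1+h'^\top)B^\top]$. Since $A^\top\bar A=1+B^\dagger B$, this equals $\operatorname{tr}h'+w(\psi')$. So $w$ is the mean photon gain.

*Step 3: general $\chi$.* We have $U(\theta+\chi)=R(\chi)U(\theta)R(-\chi)$. Applying $R(\chi)$ to the second state multiplies $C$ by $e^{i\chi}$ and $K$ by $e^{i\chi/2}$, and it does not change $w$. By Step 2, the two averages are $e^{i\chi}(e^{-i\chi}C+w)$ and $e^{i\chi/2}e^{-i\chi/2}K$. ∎

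### S3. Proof of clause (I)

*Why it holds.* The heterodyne cross-entropy is built from $C$ and $K$. Any other ideal detector acts as one more step that carries no data.

Put $\theta=\varphi+x$, which is uniform, and $\chi=x'-x$, with $\chi_0=0$.

*Step 1: iteration.* Apply Lemma 1 to $\theta_L$, then to $\theta_{L-1}$, and so on. At each stage the incoming states depend only on earlier angles. The average of $w$ at step $t$ is $W_t$, because $\theta+\chi$ is also uniform. We obtain

$$\begin{aligned}\mathbb E\,C(\psi_\theta,\psi_{\theta+\chi})&=C(\psi_0,\psi_0)+\sum_tW_te^{i\chi_t},\\ \mathbb E\,K(\psi_\theta,\psi_{\theta+\chi})&=K(\psi_0,\psi_0).\end{aligned}\tag{S2}$$

*Step 2: heterodyne detection.* By Eq. (13),

$$D(Q_{\psi'}\|Q_\psi)=\operatorname{Re}(C+2K)(\psi',\psi')-\operatorname{Re}(C+2K)(\psi,\psi')+\Lambda(\psi)-\Lambda(\psi').$$

Take $\psi=\psi_\theta$ and $\psi'=\psi_{\theta+\chi}$, and average. The two $\Lambda$ terms cancel by translation invariance. The first term is given by Eq. (S2) at $\chi=0$, and the second by Eq. (S2) at $\chi$. The difference is $\sum_tW_t(1-\cos\chi_t)$.

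*Step 3: a Gaussian unitary before the detector.* Include the adjoined vacua in $\psi_0$, and let $V$ be the unitary. A displacement only shifts the outcomes, so we may take $V$ to be a step. Append it as step $L+1$, with an independent uniform angle $\omega$ and with $\chi_{L+1}=0$. By Step 2, the longer machine under heterodyne detection has the averaged relative entropy (5).

Equation (1) gives

$$V(\omega)\psi_\theta=R(\omega)\,V\psi_{\theta-\omega\mathbf 1},$$

where all of $\theta_0,\dots,\theta_L$ are shifted. The factor $R(\omega)$ rotates the heterodyne outcomes and does not change the relative entropy. The vector $\theta-\omega\mathbf 1$ is uniform. Hence Eq. (5) holds for the original machine read through $V$.

*Step 4: homodyne detection.* Before each mode that is to be homodyned, insert a squeezer that amplifies the chosen quadrature $q$ by $1/\delta$, and heterodyne instead. After rescaling, that mode yields $(q+\delta\xi_1,\ \delta p+\xi_2)$, with independent vacuum noises $\xi_1,\xi_2$.

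As $\delta\to0$, the mean and covariance of the whole record converge uniformly in $\theta$. The limit is the desired record together with independent, input-free noise, and its covariance is positive definite on the compact torus of angles. The Gaussian relative entropies therefore converge uniformly, and Eq. (5) passes to the limit.

The relative entropy is smooth in $(\theta,\chi)$. Taking the Hessian at $\chi=0$ gives $\mathbb EF=\operatorname{diag}(W_t)$. Data processing gives the bounds for the other Gaussian readouts. ∎

### S4. Proof of clause (II)

*Why it holds.* Heterodyne detection captures a fixed fraction of the quantum information in every direction. That fraction is smallest only for rotations of maximally squeezed modes.

*Step 1: the two quadratic forms.* For a vacuum machine $b=0$. Fix $\theta$ and a direction $v$. Use the mode basis in which $Z=\operatorname{diag}(\tau_i)$ at this point, and write $\partial_vZ=X+iY$ with $X,Y$ real symmetric. Define $\tau>0$ by $1+\nu=(1-\tau^2)^{-1}$, so that every $\tau_i\le\tau$.

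Write the heterodyne outcome as $\alpha=s+iu$. By Eq. (13), the variables $s_i$ and $u_i$ are independent centered normals with variances $1/[2(1-\tau_i)]$ and $1/[2(1+\tau_i)]$. Up to a constant, the score is $s^\top Xs-u^\top Xu+2s^\top Yu$. Its variance is

$$v^\top F_{\rm het}v=\sum_{i,j}\frac{(1+\tau_i\tau_j)X_{ij}^2+(1-\tau_i\tau_j)Y_{ij}^2}{(1-\tau_i^2)(1-\tau_j^2)}.\tag{S3}$$

Equation (13) is an exponential family in $Z$, so this is also the second derivative of $\Lambda$ along $X+iY$.

The unnormalized state is holomorphic in $Z$ and has squared norm $e^\Lambda$. The pure-state formula therefore gives

$$v^\top F_Qv=4\,\partial_\zeta\partial_{\bar\zeta}\Lambda(Z+\zeta\,\partial_vZ)\big|_{\zeta=0}.$$

This is the sum of the second derivatives along $X+iY$ and $i(X+iY)$:

$$v^\top F_Qv=2\sum_{i,j}\frac{X_{ij}^2+Y_{ij}^2}{(1-\tau_i^2)(1-\tau_j^2)}.\tag{S4}$$

Since $1\pm\tau_i\tau_j\ge1-\tau^2$, we get $F_Q\preceq2(1+\nu)F_{\rm het}$ at every $\theta$. Averaging and using (I) proves Eq. (6). Equality in the direction $v$ holds exactly when

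$$X=0,\qquad Y_{ij}=0\ \text{ unless }\ \tau_i=\tau_j=\tau.\tag{S5}$$

*Step 2: equality forces linearity.* Suppose that Eq. (6) is an equality. By continuity, Eq. (S5) holds for all $\theta$ and $v$.

For $v=(1,\dots,1)$, Eq. (1) gives $\partial_vZ=iZ$. Hence every $\tau_i$ is $0$ or $\tau$, and $m=(1+\nu)Z$ at every $\theta$. Expand $Z(\theta)=\sum_nZ_ne^{in\cdot\theta}$. Equation (S2) and Parseval's identity give

$$(1+\nu)\sum_n\operatorname{tr}(Z_n^\dagger Z_n)\,e^{in\cdot\chi}=\sum_tW_te^{i\chi_t}.$$

So only the linear terms are present, and we may write $Z(\theta)=\sum_te^{i\theta_t}Z_t$.

*Step 3: linearity forces a product.* By Eq. (S5) applied to $\partial_tZ$, the range of each $Z_t$ lies in the range of $Z(\theta)$. That range is therefore the sum of the ranges of the $Z_t$, and it does not depend on $\theta$. The matrix $ZZ^\dagger$ is $\tau^2$ times the projector onto it, so it is constant.

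The Fourier coefficients $Z_tZ_{t'}^\dagger$ with $t\ne t'$ thus vanish. Taking complex conjugates and using symmetry gives $Z_t^\dagger Z_{t'}=0$, so the ranges of the $Z_t$ are mutually orthogonal. Their Takagi bases combine into one fixed basis, in which $Z(\theta)$ is diagonal with entries $0$ or $\tau e^{i\theta_t}$.

Conversely, such a product satisfies Eq. (S5) everywhere, and so gives equality. ∎

### S5. Proof of clause (III) and Corollary 1

*Why it holds.* An estimator whose mean varies quickly must have a large variance. Balancing variance against bias is the method of Young and Westerberg [25], and here it can be carried out one Fourier mode at a time.

*Step 1: variance against gradient.* Projecting the estimator onto the disc of radius $\sup|f|$ cannot increase its error, so assume that it is bounded. Its mean $g(x)$ over masks and outcomes is then $C^1$.

Apply Eq. (14) at fixed masks to the real part of the estimator. Average over the masks, using the Cauchy–Schwarz inequality and clause (I) or (II). This gives

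$$(v\cdot\nabla\operatorname{Re}g)^2\le\operatorname{Var}_x(\text{real part})\sum_t\kappa N_tv_t^2 .$$

Choose $v_t=\partial_t\operatorname{Re}g/(\kappa N_t)$, treat the imaginary part in the same way, and integrate over $x$. With norms in $L^2(\pi)$,

$$\mathrm{MSE}\ge\|g-f\|^2+\sum_t\frac{\|\partial_tg\|^2}{\kappa N_t}.\tag{S6}$$

*Step 2: the lower bound in (a).* For uniform $x$, the right side of Eq. (S6) is $\sum_n(|g_n-f_n|^2+\ell_n|g_n|^2)$. Minimizing each term over $g_n$ gives Eq. (7).

*Step 3: the pump receiver.* Use the posterior mean. Let $x^*$ be a draw from the posterior, conditionally independent of $x$ given the record. Then $\mathrm{MSE}=\tfrac12\mathbb E|f(x^*)-f(x)|^2$.

By the symmetry of Eq. (3), $\Delta=x^*-x$ is independent of $x$ and has independent symmetric coordinates. Hence

$$\mathrm{MSE}=\sum_n|f_n|^2\Big(1-\prod_t[1-e_t(n_t)]\Big),\qquad e_t(j)=\mathbb E[1-\cos j\Delta_t].$$

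The number $e_t(j)$ is the least MSE for the target $e^{ijx_t}$, so it lies in $[0,1]$. The estimator $y_t/\sqrt{P_t}$ shows that $e_t(1)\le1/P_t$. Since $1-\cos j\Delta\le j^2(1-\cos\Delta)$, we get $e_t(j)\le2j^2/(\kappa N_t)$. The bracket is therefore at most

$$\min(1,2\ell_n)\le\frac{3\ell_n}{1+\ell_n}.$$

*Step 4: the lower bound in (b).* Take any sequence of schemes with errors $\epsilon_j\to0$ and with $\epsilon_j^2\mathcal N_j\to c<\infty$. By Eq. (S6), $g_j\to f$ in $L^2(\pi)$. By Eq. (S6) and the Cauchy–Schwarz inequality,

$$\Big(\sum_t\|\partial_tg_j\|\Big)^2\le\kappa\mathcal N_j\epsilon_j^2 .$$

So each sequence $\partial_tg_j$ is bounded in $L^2(\pi)$. The density is locally bounded below on its open set. Every weak limit point is thus the distributional derivative of $f$ there, namely $\partial_tf$. Weak lower semicontinuity of the norm gives $(\sum_t\|\partial_tf\|)^2\le\kappa c$.

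*Step 5: estimating one phase.* Take $p$ squeezed vacua with pump phase $\theta$ and occupation $\nu=\sinh^2r$. For $\kappa=1$, any $\nu>0$ may be used. We construct an estimator whose error $\Delta$ has a law independent of $\theta$, such that $\sqrt p\,\Delta$ tends to a centered normal of variance $1/(\kappa\nu)$ with bounded fourth moments.

For $\kappa=1$, heterodyne every pulse and take the argument of the sample mean of $\alpha^2$. Wick's formula gives

$$\mathbb E\alpha^2=e^{i\theta}\sinh r\cosh r,\qquad\operatorname{Var}\operatorname{Im}(e^{-i\theta}\alpha^2)=\cosh^2r.$$

The central limit theorem gives the limiting variance $1/\nu$. The moments are bounded because $|\Delta|$ is at most a constant times the error of the sample mean.

For $\kappa=2(1+\nu)$, use the two-stage method of Monras [14]. Spend $\lceil\sqrt p\rceil$ pulses on the estimator above, and call its error $\Delta_0$. The variables $\alpha^2$ have exponential tails, so $\Pr(|\Delta_0|>\delta)=O(e^{-c\sqrt p})$ for each fixed $\delta>0$.

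Homodyne the remaining pulses. Set the local oscillator from the first estimate so that the variance is $V(\phi_*-\Delta_0)$, where

$$V(\phi)=\cosh2r+\sinh2r\cos\phi,\qquad\cos\phi_*=-\tanh2r.$$

Choose $\delta$ so that $[\phi_*-2\delta,\phi_*+2\delta]\subset(0,\pi)$. Clip the mean square of the outcomes to the image of this interval under $V$, and invert $V$. The inverse is Lipschitz, which bounds the moments. The limiting variance is

$$\frac{2V(\phi_*)^2}{V'(\phi_*)^2}=\frac2{\sinh^22r}=\frac1{2\nu(1+\nu)} .$$

*Step 6: the upper bound in (b).* Let symbol $t$ squeeze $d_t\ge1$ separate vacua, so that $N_t=Jd_t\nu$. Estimate each phase by Step 5, subtract the mask, and evaluate $f$ at the result. The phase errors are independent and $\nabla f$ is uniformly continuous. Hence, as $J\to\infty$,

$$\mathcal N\cdot\mathrm{MSE}\to\frac1\kappa\Big(\sum_td_t\Big)\sum_t\frac{\|\partial_tf\|^2}{d_t}.$$

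The infimum over positive integers $d_t$ is the right side of Eq. (8). ∎

*Proof of Corollary 1.* The Cauchy–Schwarz inequality gives $\ell_n\ge k^2/(\kappa\mathcal N)$, and $\|\partial_tE_n\|=|n_t|$. Insert these in Eqs. (7) and (8). For a vacuum machine, changing a frozen mask translates the uniform input and multiplies the target by a known phase. The least error is therefore the same at every mask. ∎

### S6. Proof of Proposition 1

*Why it holds.* Under the guard, the field that reaches all the squeezers together is bounded by the field that enters the network.

Use quadratures with vacuum covariance $\mathbb 1$. Let $\xi$ collect the initial quadratures of all modes, including those of the taps. Let $u_j$ be the pair entering squeezer $j$, and let $u'_j=S_ju_j$ be the pair leaving it, so that $\|S_j\|=e^r$.

With the squeezers cut out, the network is an orthogonal map. Thus $u=Tu'+T_0\xi$ with $\|T_0\|\le1$. Every path from a squeezer output to a squeezer input begins with the tap $\eta_2$ and ends with the tap $\eta_1$, so $\|T\|\le\sqrt\eta$. Therefore $\|u\|\le G\|u\|+\|\xi\|$. It follows that $u=\Gamma\xi$ with $\|\Gamma\|\le(1-G)^{-1}$.

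Let $t(j)$ be the symbol that drives squeezer $j$. Differentiating Eq. (1) shows that $v^\top F_Qv$ is the vacuum variance of

$$\sum_jv_{t(j)}\big(\hat N_j^{\rm out}-\hat N_j^{\rm in}\big)=\tfrac14\xi^\top H\xi,\qquad H=\Gamma^\top\Big[\bigoplus_jv_{t(j)}(S_j^\top S_j-\mathbb 1)\Big]\Gamma .$$

Here $\hat N_j^{\rm in}$ and $\hat N_j^{\rm out}$ are the Heisenberg photon numbers before and after squeezer $j$.

With $\Omega$ the symplectic form, Wick's formula gives

$$\operatorname{Var}(\xi^\top H\xi)=2\operatorname{tr}H^2+2\operatorname{tr}(H\Omega H\Omega)\le4\operatorname{tr}H^2.$$

Hence

$$v^\top F_Qv\le\tfrac14\|\Gamma\|^4\cdot2(e^{2r}-1)^2\sum_td_tv_t^2 .$$

Since $(e^{2r}-1)^2=4e^{2r}\sinh^2r$, this is Eq. (10). Steps 1 and 2 of S5 now apply with no mask average. ∎

### S7. Proof of Proposition 2

*Why it holds.* The noise that the twin adds is a linear combination of the two noises that the taps already inject.

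Let $S$ be the matrix of a squeezer, let $\Pi$ project onto its squeezed axis, and put $c=1/(1+e^{2r})$. Then $SS^\top=e^{2r}\mathbb 1-2\sinh(2r)\Pi$. The added noise is therefore

$$(1-e^{-2r})\Pi=(1-c)\mathbb 1-cSS^\top .$$

One stage of the machine maps $\sigma$ to $X\sigma X^\top+Y$. On the addressed mode,

$$X=\sqrt\eta\,S,\qquad Y=\eta_2(1-\eta_1)SS^\top+(1-\eta_2)\mathbb 1 .$$

On the other modes $X=\mathbb 1$ and $Y=0$. The twin has the further noise $\eta_2[(1-c)\mathbb 1-cSS^\top]$.

The difference $\Delta=\sigma_{\rm cl}-\lambda\sigma-\gamma\mathbb 1$ is thus mapped to $X\Delta X^\top$ plus the following term on the addressed mode:

$$\big[(1-\lambda)(1-\eta_2)+\eta_2(1-c)-\gamma\big]\mathbb 1+\eta_2\big[\gamma\eta_1+(1-\lambda)(1-\eta_1)-c\big]SS^\top .$$

The first bracket vanishes by the definition of $\gamma$. The second then equals $(1-\lambda)(1-\eta)+\eta(1-c)-c$. This vanishes because

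$$1-\lambda=\frac{1-\eta e^{2r}}{(1+e^{2r})(1-\eta)}.\tag{S7}$$

Passive optics conjugates $\Delta$ by an orthogonal matrix. So $\Delta$ evolves exactly as the difference between two initial covariances does, and it vanishes in the stationary regime. The term $\gamma\mathbb 1$ does not contribute to $\langle a_ia_j\rangle$.

Equation (S7) shows that $\lambda<1$ exactly when $G<1$. Finally, $2\lambda-1=\frac{1+\eta}{1-\eta}\tanh r>0$. ∎

### S8. Proof of Proposition 3

*(i)* We build an exact phase shifter from squeezers. Take modes $a,b,c$. Let $S_a(\theta)$ be the data-pumped two-mode squeezer on $(a,c)$ with

$$S_a(\theta)^\dagger aS_a(\theta)=\sqrt2\,a+e^{i\theta}c^\dagger .$$

Then $S_a(\theta)=e^{i\theta a^\dagger a}S_a(0)e^{-i\theta a^\dagger a}$. Let $T_a$ be the unmodulated two-mode squeezer on $(b,c)$ with $T_a^\dagger cT_a=\sqrt3\,c+\sqrt2\,b^\dagger$. It commutes with $a^\dagger a$, so

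$$P_a(\theta):=T_a^\dagger S_a(0)^\dagger S_a(\theta)T_a=e^{i\theta d^\dagger d}\,e^{-i\theta a^\dagger a},\qquad d=\sqrt2\,a+\sqrt2\,b+\sqrt3\,c^\dagger .$$

The operator $d$ is symmetric in $a$ and $b$. Exchanging their roles gives $P_b(\theta)=e^{i\theta d^\dagger d}e^{-i\theta b^\dagger b}$. Hence

$$P_a(\theta)^\dagger P_b(\theta)=e^{i\theta(a^\dagger a-b^\dagger b)} .$$

This circuit has eight two-mode squeezers of fixed strength. Two of them are pumped by the data, since $S_a(\theta)^\dagger=S_a(\theta+\pi)$.

Start with the coherent state of amplitude $1$ in $a$ and vacuum in $b$ and $c$. For symbol $t$, apply the circuit $n_t$ times, using its inverse if $n_t<0$. Mode $a$ ends in the coherent state of amplitude $e^{in\cdot\theta}$. After the known factor $e^{in\cdot\varphi}$ is removed, its heterodyne outcome has mean $E_n(x)$ and variance $1$.

Between circuits the mean photon number is $1$, so within each circuit it is bounded by an absolute constant. There are $k$ circuits per shot, and $\lceil\epsilon^{-2}\rceil$ shots suffice.

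*(ii)* All steps act on the span of $|0\rangle$ and $|2\rangle$. Let $U_1|0\rangle=(|0\rangle+|2\rangle)/\sqrt2$, and let every later step exchange $|0\rangle$ and $|2\rangle$. By Eq. (1), the later steps act as

$$|0\rangle\mapsto e^{i\theta_t}|2\rangle,\qquad|2\rangle\mapsto e^{-i\theta_t}|0\rangle.$$

Up to a global phase, the state after step $t$ is $(|0\rangle+e^{i\Theta_t}|2\rangle)/\sqrt2$, where

$$\Theta_1=\theta_1,\qquad\Theta_t=2\theta_t-\Theta_{t-1}.$$

So $e^{i\Theta_L}$ is a character of weight $2L-1$ times a known mask phase. The mean photon number stays at $1$ after the first step.

The heterodyne statistic $\sqrt2\,\alpha^2$ has mean $\sqrt2\langle a^2\rangle=e^{i\Theta_L}$. Its mean squared modulus is $2\langle a^2a^{\dagger2}\rangle=14$, so its variance is $13$. ∎

## References

1. H. Jaeger and H. Haas, Science **304**, 78 (2004).
2. K. Fujii and K. Nakajima, Phys. Rev. Applied **8**, 024030 (2017).
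3. J. Nokkala *et al.*, Commun. Phys. **4**, 53 (2021).
4. I. Paparelle *et al.*, *Experimental memory control in continuous variable optical quantum reservoir computing*, arXiv:2506.07279.
5. F. Hu *et al.*, Phys. Rev. X **13**, 041020 (2023).
6. D. Soh, *A charge selection rule fixes what a squeezed-light reservoir computer can compute and afford*, arXiv:2608.19668.
7. J. Nokkala, F. Centrone and F. Arzani, *A hidden bottleneck in classical and quantum linear reservoir computing*, arXiv:2605.29071.
8. C. N. Gagatsos, D. Branford and A. Datta, *Gaussian systems for quantum enhanced multiple phase estimation*, arXiv:1605.04819.
9. W. Ge, K. Jacobs, Z. Eldredge, A. V. Gorshkov and M. Foss-Feig, *Distributed quantum metrology and the entangling power of linear networks*, arXiv:1707.06655.
10. T. Matsubara, P. Facchi, V. Giovannetti and K. Yuasa, *Optimal Gaussian metrology for generic multimode interferometric circuit*, arXiv:1802.01452.
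11. H. Kwon, Y. Lim, L. Jiang, H. Jeong and C. Oh, *Quantum metrological power of continuous-variable quantum networks*, arXiv:2107.14251.
12. B. M. Escher, R. L. de Matos Filho and L. Davidovich, Nat. Phys. **7**, 406 (2011).
13. R. Demkowicz-Dobrzański, J. Kołodyński and M. Guţă, Nat. Commun. **3**, 1063 (2012).
14. A. Monras, *Optimal phase measurements with pure Gaussian states*, Phys. Rev. A **73**, 033821 (2006).
15. A. Avila and J. Bochi, *A formula with some applications to the theory of Lyapunov exponents*, Israel J. Math. **131**, 125 (2002).
16. F. Grzywa, S. Dolata and K. Bartkiewicz, *Homodyne versus heterodyne detection near Gaussian states: Fraction of the quantum Fisher information recovered*, arXiv:2610.38671.
17. H. Miao, R. X. Adhikari, Y. Ma, B. Pang and Y. Chen, Phys. Rev. Lett. **119**, 050801 (2017).
18. A. Abdulghani *et al.*, *Precision limits of exceptional-point sensing under internal loss and gain*, arXiv:2612.43801.
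19. E. L. Hahn, Phys. Rev. **80**, 580 (1950).
20. S. Prabhu, V. Kremenetski, S. A. Khan, R. Yanagimoto and P. L. McMahon, *Exponential advantage in quantum sensing of correlated parameters*, Quantum **10**, 1963 (2026).
21. I. Kannan *et al.*, *Exponential quantum advantage for learning signals with a single qubit*, arXiv:2608.13521.
22. F. A. Mele, N. Meister, H. Zhao, S. Chen and H.-Y. Huang, *Exponential separation in sensing continuous signals via squeezing*, arXiv:2609.38678.
23. C. Weedbrook *et al.*, Rev. Mod. Phys. **84**, 621 (2012).
24. S. L. Braunstein and C. M. Caves, Phys. Rev. Lett. **72**, 3439 (1994).
25. T. Y. Young and R. A. Westerberg, IEEE Trans. Inf. Theory **17**, 549 (1971).
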